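# A Converse Theorem for Load-Sharing Control Barrier Functions: Large Communication-Free Teams on a Shared Plant under Signal Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a multi-agent system loses by sharing the load of a control barrier function instead of using the best decentralized controller. We consider $M$ agents with compact convex input sets that drive one input-affine plant with bounded Lipschitz dynamics. A disturbance, bounded in Euclidean norm, enters together with the inputs. The agents have a common clock, exchange no messages, and measure the state with individual, arbitrarily small, adversarial errors. The task is any bounded-horizon signal temporal logic formula with Lipschitz predicates. Suppose that the dimensions, the horizon, and the regularity constants are fixed, and that each agent has authority $O(1/M)$ relative to the disturbance. We prove that every deterministic controller, whatever its memory, is matched up to $O(M^{-2/3})$ in robustness by load sharing on a barrier function that is concave in the current state and depends continuously on finitely many past states. A family of planar tasks shows that the exponent $2/3$ is optimal. Private randomization gives no advantage as $M\to\infty$ unless the sensor errors are exponentially small in $M$, and an example shows that it can help at that accuracy.

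## I. Introduction

Signal temporal logic (STL) [1] specifies what a continuous-time system has to do and when, and its robust semantics [2] measure the margin by which it does so. Control barrier functions [3] can turn such a specification into one inequality on the input [4]. For multi-agent systems, Lindemann and Dimarogonas [5] split this inequality by a load sharing function, so that each agent solves a small quadratic program on its own sensor data. Their construction covers an STL fragment with concave predicates, and they leave more general tasks open. Barrier constraints are also divided among agents in [6] for collision avoidance, in [7] for STL tasks with acyclic dependencies, and in [8], where the division is optimized. None of this tells whether a task that admits no barrier function could be enforced by some other decentralized controller.

There are reasons to expect that it could. The converse barrier theorems in [9] start from a locally Lipschitz safe feedback; the characterization of noise-tolerant stabilization by smooth Lyapunov functions in [10], which is the closest precedent for our result, concerns static feedback. Barrier functions face topological obstructions [11], whereas a single controller with hysteresis robustly solves problems that continuous feedback cannot [12]. A team may try to imitate such a controller, and its agents can signal to each other by moving the plant [13]. On the other hand, distributed computing shows that very few faults prevent deterministic agreement [14], [15] and that solvability is then a topological matter [16]. These results motivate our approach, but they concern discrete decision tasks and do not bound control performance.

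We prove that, for many weak agents on a shared plant, as in collective transport [17], memory and signaling add almost nothing to load sharing. Let $n$ and $m$ be the state and disturbance dimensions, and let $\mu$ be the strength of the strongest agent relative to the disturbance. Let $r_{\rm dec}$ be the best worst-case robustness of deterministic communication-free controllers. Let $r_{\rm bar}$ be the best robustness certified by barrier functions that may depend continuously on finitely many past states. For bounded Lipschitz input-affine dynamics with a matched disturbance, and every bounded-horizon STL task with Lipschitz predicates, we show that
$$r_{\rm bar}\le r_{\rm dec}\le r_{\rm bar}+K\big((n+m)\mu\big)^{2/3},$$
where $K$ depends only on the horizon and the regularity constants. The proof extracts a continuous family of closed-loop trajectories from an arbitrary discontinuous controller. We then show that the exponent is optimal and give a corresponding bound for randomized controllers. To our knowledge, this is the first converse theorem for decentralized barrier functions that allows controllers with arbitrary memory. It is an existence result and does not give an efficient synthesis method.

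Sec. II introduces the model. Sec. III contains the results and their proofs. Sec. IV applies them to a task from the fragment of [5], and Sec. V concludes.

## II. Preliminaries and Problem Formulation

The Euclidean norm is $\|\cdot\|$, the supremum norm of a signal on $[0,T]$ is $\|\cdot\|_\infty$, and $B$ is the closed unit ball of $\mathbb R^m$. Let $[a]_+:=\max(a,0)$ and $\operatorname{sign}(0):=1$. A *step signal* is right-continuous and piecewise constant with finitely many jumps. Inputs that agree almost everywhere are identified. Gradients are row vectors.

### A. Auxiliary Results

We use three known facts. Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure, so that $\mathcal H^0$ counts points.

**(F1)** (Eilenberg's inequality [18, Thm. 7.7].) Let $A\subset\mathbb R^d$ satisfy $\mathcal H^s(A)<\infty$ with $1\le s\le d$, and let $\psi:A\to\mathbb R$ be Lipschitz. Then $\mathcal H^{s-1}(\psi^{-1}(o))<\infty$ for almost all $o\in\mathbb R$.

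**(F2)** (Poincaré–Miranda theorem [19].) If $\zeta:[-a,a]^d\to\mathbb R^d$ is continuous and $\pm\zeta_j(\xi)\ge0$ whenever $\xi_j=\pm a$, then $\zeta$ has a zero.

**(F3)** ([20, Thm. 3.5].) If $X_1,\dots,X_M$ are independent centered random vectors with $\|X_i\|\le a$, then $\mathbb P(\|\sum_iX_i\|\ge\varepsilon)\le2\exp(-\varepsilon^2/(2Ma^2))$.

### B. Signal Temporal Logic (STL)

We allow all formulas
$$\phi::=\top\mid(h\ge0)\mid\neg\phi\mid\phi'\wedge\phi''\mid\phi'\,U_{[a,b]}\,\phi''$$
with predicate functions $h:\mathbb R^n\to\mathbb R$ and $0\le a\le b<\infty$. Disjunction and the eventually operator $F_{[a,b]}$ are derived as usual. The robust semantics [2] assign $+\infty$ to $\top$ and $h(x(t))$ to a predicate. Negation changes the sign, conjunction takes the minimum, and
$$\rho^{\phi'U_{[a,b]}\phi''}(x,t):=\max_{t'\in[t+a,t+b]}\min\Big(\rho^{\phi''}(x,t'),\min_{t''\in[t,t']}\rho^{\phi'}(x,t'')\Big).$$
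Fix $\phi$ such that $\rho(x):=\rho^\phi(x,0)$ is finite and depends only on the restriction of $x$ to $[0,T]$. The task is satisfied if $\rho(x)>0$ and violated if $\rho(x)<0$. If all predicate functions are $L$-Lipschitz, induction on the formula gives
$$|\rho(x)-\rho(x')|\le L\|x-x'\|_\infty. \tag{1}$$

### C. Coupled Multi-Agent Systems

Consider $M$ agents acting on the state $x\in\mathbb R^n$ through
$$\dot x=F(x,t,u,c):=f(x,t)+E(x,t)\Big(\sum_{i=1}^Mg_i(x,t)u_i+c\Big). \tag{2}$$
The initial state lies in a nonempty compact set $X_0$. The input $u_i$ lies in a compact convex set $U_i\ni0$, and $U:=U_1\times\dots\times U_M$. The unknown measurable signal $c:[0,T]\to B$ collects couplings and disturbances. Its bound is normalized to one by scaling $E$ and the $g_i$. No rank condition is imposed.

**Assumption 1.** The functions $f$, $E$, and $g_i$ are bounded and Lipschitz. The constant $L\ge1$ is such that all predicate functions are $L$-Lipschitz and, for all $u\in U$ and $c\in B$,
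$$\|F(x,t,u,c)\|\le L,\qquad\|F(x,t,u,c)-F(x',t',u,c)\|\le L(\|x-x'\|+|t-t'|).$$

Comparing $c$ with $-c$ shows that $E$ is then bounded by $L$ and $L$-Lipschitz. Throughout, $K$ denotes constants that depend only on $L$ and $T$ and may change from line to line. The *authority* of the strongest agent is
$$\mu:=\max_i\ \sup_{x,\,t,\,u_i\in U_i}\|g_i(x,t)u_i\|,$$
which we assume to be positive.

**Remark 1.** If $M$ equal robots jointly exert a fixed total force on an object, then $\mu$ is of order $1/M$, while $n$, $m$, and $L$ do not depend on $M$. This is the regime that we address. Agents with separate states, as in [5], also take the form (2) after stacking. In that case $n$ grows with $M$, and our converse bounds are in general not informative.

### D. Problem Formulation

**Definition 1.** A *communication-free controller* is a tuple $\sigma=(\sigma_1,\dots,\sigma_M)$, where $\sigma_i$ maps step signals $y_i:[0,T]\to\mathbb R^n$ to measurable inputs $[0,T]\to U_i$. Each $\sigma_i$ is causal: signals that agree on $[0,t)$ give inputs that agree on $[0,t)$. For $\delta>0$, a *$\delta$-trajectory* of $\sigma$ is a solution $x$ of (2) with $x(0)\in X_0$, some disturbance $c$, and $u_i=\sigma_i(y_i)$ for step signals satisfying $\|y_i-x\|_\infty\le\delta$.

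Holding exact samples for a time $\delta/L$ shows that a $\delta$-trajectory starts at each point of $X_0$. The maps $\sigma_i$ may be designed jointly, may differ between agents, and may use the clock and the entire measurement history. They need not be continuous. Asking them to work only for step signals enlarges the class of successful controllers. Let
$$r_{\rm dec}:=\sup_{\sigma,\ \delta>0}\ \inf\{\rho(x)\mid x\text{ is a }\delta\text{-trajectory of }\sigma\}.$$

**Problem 1.** Determine by how much $r_{\rm dec}$ can exceed the robustness certified by load sharing on a control barrier function.

## III. Control Approach

Section III-A adapts load sharing to bounded inputs and individual sensor errors. Section III-B proves the converse theorem, and Section III-C shows that its rate is optimal. Section III-D treats randomized controllers.

### A. Control Barrier Functions and Load Sharing

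Take switching times $0=s_0<\dots<s_q=T$, and write $x_{[j]}:=(x(s_0),\dots,x(s_j))$ for a signal $x$. For $j=0,\dots,q-1$, consider functions $\mathfrak b_j(x,t,z)$ on $\mathbb R^n\times[s_j,s_{j+1}]\times\mathbb R^{n(j+1)}$ that are continuous together with their partial derivatives in $x$ and $t$. With $p:=\partial\mathfrak b_j/\partial x$, define the *capacities* and the *load* by
$$a_i:=\max_{u_i\in U_i}pEg_iu_i\ge0,\qquad a:=\sum_ia_i,\qquad\ell:=\|pE\|-pf-\frac{\partial\mathfrak b_j}{\partial t}.$$
Along each solution of (2), for fixed $z$ and almost all $t$,
$$\dot{\mathfrak b}_j\ge\sum_ipEg_iu_i-\ell. \tag{3}$$

**Definition 2.** The functions $\mathfrak b_j$ form a *control barrier function (CBF) of level $r$* if the following hold.

- **(B1)** $\mathfrak b_0(x,0,x)\ge0$ for $x\in X_0$, and $\mathfrak b_{j-1}(x,s_j,z)\ge0$ implies $\mathfrak b_j(x,s_j,(z,x))\ge0$.
- **(B2)** For some $\chi>0$, we have $a\ge\ell+\chi$ wherever $\mathfrak b_j=0$.
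- **(B3)** We have $\rho(x)\ge r$ for each continuous signal $x$ with $x(0)\in X_0$ and $\mathfrak b_j(x(t),t,x_{[j]})\ge0$ for all $j$ and $t\in[s_j,s_{j+1}]$.

The supremum of the levels of all CBFs is denoted by $r_{\rm bar}$.

These conditions correspond to those in [5]. We have added the argument $z$ because a general STL task can require the future to depend on the past.

Let $\alpha:\mathbb R\to\mathbb R$ be continuous and increasing with $\alpha(0)=0$. Let $\mathfrak N_i:=a_i/a$ if $a>0$, and $\mathfrak N_i:=0$ otherwise. The *load sharing law* lets agent $i$ apply, at $t\in[s_j,s_{j+1})$, the solution of
$$\min_{u_i\in U_i}\|u_i\|^2\quad\text{s.t.}\quad pEg_iu_i\ge\beta_i:=\mathfrak N_i\min\big(a,[\ell+\chi-\alpha(\mathfrak b_j)]_+\big), \tag{4}$$
where all functions are evaluated at its own data $(y_i(t),t,(y_i)_{[j]})$. For single integrators with separate states and equal input balls, and where $a>0$, $\mathfrak N_i$ is the load sharing function of [5].

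**Theorem 1.** Let Assumption 1 hold and consider a CBF of level $r$. Then (4) is always feasible, and there is $\delta>0$ such that each $\delta$-trajectory of (4) satisfies $\rho(x)\ge r$. Hence $r_{\rm bar}\le r_{\rm dec}$.

*Proof.* We have $0\le\beta_i\le a_i$. Therefore (4) is feasible and $\beta_i$ is continuous, also where $a=0$. The minimizer is unique and is a Borel function of the data, so (4) is a communication-free controller.

For $\delta\le1$, all true and measured arguments lie in a compact set $\Xi$. By (B2), $\sum_i\beta_i\ge\ell+\chi$ where $\mathfrak b_j=0$. By compactness, there is $\varepsilon_0>0$ with
$$a\ge\sum_i\beta_i\ge\ell+\chi/2\quad\text{on }\Xi\cap\{|\mathfrak b_j|\le\varepsilon_0\}. \tag{5}$$
Each measured argument is within $(q+1)\delta$ of the true one. The functions $\beta_i$ and $pEg_i$ are uniformly continuous on $\Xi$, and the $U_i$ are bounded. For small $\delta$, it follows that $\sum_ipEg_iu_i\ge\sum_i\beta_i-\chi/4$ at the true argument.

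By (3) and (5), $\dot{\mathfrak b}_j\ge\chi/4$ at almost all times at which $|\mathfrak b_j|\le\varepsilon_0$. Thus $\mathfrak b_j$ cannot pass from a nonnegative to a negative value. Induction on $j$ using (B1), followed by (B3), gives $\rho(x)\ge r$. ∎

We will need Lipschitz approximations of maximizing inputs. Let $R_U$ bound the norms of the elements of all $U_i$. For $\eta>0$, let $P_i(e)$ be the projection of $e/\eta$ onto $U_i$. This map is Lipschitz and maximizes $e^Tu_i-\eta\|u_i\|^2/2$ over $U_i$, so that
$$e^T(u_i-P_i(e))\le\eta R_U^2/2\quad\text{for all }u_i\in U_i. \tag{6}$$

**Corollary 1.** Let Assumption 1 hold and consider a CBF of level $r$. There is a feedback law under which, with exact measurements, all solutions from $X_0$ satisfy $\rho(x)\ge r$ and depend continuously on $(x(0),c)\in X_0\times L^\infty([0,T];B)$.

*Proof.* For each $j$, approximate $(pEg_i)^T$ uniformly on $\Xi$ by a Lipschitz function $e_i$, and set $u_i:=P_i(e_i)$. If the approximation error and $\eta$ are small, then (6) gives $\sum_ipEg_iu_i\ge a-\chi/4$ on $\Xi$. By (3) and (5), we obtain $\rho(x)\ge r$ as above. The feedback is Lipschitz in $(x,z)$, so continuity follows from Grönwall's inequality on the successive intervals. ∎

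### B. Control Barrier Function Construction from an Arbitrary Controller

The construction passes through a finite-dimensional family of reference trajectories. Fix $q\ge1$, and let $\tau:=T/q$ and $s_j:=j\tau$. Choose a closed ball $\Theta_0\supset X_0$ and define
$$\Theta:=\Theta_0\times B^{q-1}\subset\mathbb R^d,\qquad d:=n+m(q-1).$$
For $\theta=(\theta_0,\dots,\theta_{q-1})\in\Theta$, let $c^\theta(t):=0$ on $[s_0,s_1)$, and $c^\theta(t):=\theta_j$ on $[s_j,s_{j+1})$ for $j\ge1$.

**Definition 3.** A *plan* is a continuous map $\theta\mapsto v^\theta$ from $\Theta$ to $L^\infty([0,T];U)$ such that $v^\theta$ on $[0,s_{j+1})$ depends only on $\theta_0,\dots,\theta_j$. For $\varepsilon\in[0,1]$, its *$\varepsilon$-references* $w^\theta$ are the solutions of
$$\dot w=F\big(w,t,v^\theta,(1-\varepsilon)c^\theta\big),\qquad w(0)=\theta_0. \tag{7}$$

The first lemma turns a plan into a CBF. It is a continuous version of control with a guide [21], in which the reference replays the observed disturbance one interval late.

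**Lemma 1.** Let Assumption 1 hold. If the $\varepsilon$-references of a plan satisfy $\rho(w^\theta)\ge r$ whenever $\theta_0\in X_0$, then there is a CBF of level $r-K(\tau+\varepsilon)$ that has $q$ pieces and is concave in $x$.

*Proof.* **Step 1) Definition.** Given points $z_0,z_1,\dots\in\mathbb R^n$, let $\theta_0$ be the projection of $z_0$ onto $\Theta_0$, and define recursively
$$\bar u_j:=\frac1\tau\int_{s_j}^{s_{j+1}}v^\theta\,dt\in U,\qquad F_j(c):=F(z_j,s_j,\bar u_j,c),$$
$$\theta_{j+1}:=\operatorname*{argmin}_{c\in B}\ \Big\|\frac{z_{j+1}-z_j}{\tau}-F_j(c)\Big\|^2+\tau^2\|c\|^2. \tag{8}$$
The recursion is well defined because $\bar u_j$ needs only $\theta_0,\dots,\theta_j$. The objective in (8) is strictly convex, so $\theta_j$ and $\bar u_j$ are continuous functions of $z=(z_0,\dots,z_j)$.

On $[s_j,s_{j+1}]$, let $R$ solve $\dot R=LR+3L^2\tau$ with $R(s_j)=\tau^2$. Then $\tau^2\le R\le K\tau^2$. Define
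$$Y(t,z):=z_j+(t-s_j)F_j(B),\qquad\mathfrak b_j(x,t,z):=R(t)^2-\operatorname{dist}(x,Y(t,z))^2.$$
The set $Y$ is compact and convex, so $\mathfrak b_j$ is concave in $x$. Let $e$ be $x$ minus its projection onto $Y$, which is continuous in $(x,t,z)$. For $t>s_j$, Danskin's theorem and the optimality condition of the projection give
$$\frac{\partial\mathfrak b_j}{\partial x}=-2e^T,\qquad\frac{\partial\mathfrak b_j}{\partial t}=2R\dot R+2\max_{c\in B}e^TF_j(c).$$
Both expressions extend continuously to $t=s_j$.

**Step 2) Conditions (B1) and (B2).** Since $\mathfrak b_j(z_j,s_j,z)=\tau^4$, (B1) holds. Where $\mathfrak b_j=0$, we have $\|e\|=R$ and $\|x-z_j\|\le R+L\tau$. Bounding the capacities from below with the input $\bar u_j$ gives
$$\begin{aligned}a-\ell&\ge2R\dot R+2\max_{c\in B}e^TF_j(c)-2\max_{c\in B}e^TF(x,t,\bar u_j,c)\\&\ge2R\big(\dot R-L(R+L\tau+\tau)\big)\ge2\tau^3.\end{aligned}$$

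**Step 3) Condition (B3).** Let $x$ be a signal as in (B3), and put $z_j:=x(s_j)$ for $j\le q$. Compute $\theta_0,\dots,\theta_q$ as above and let $w:=w^\theta$, which does not use $\theta_q$. Since $\theta_0=z_0\in X_0$, we have $\rho(w)\ge r$. Write $w_j:=w(s_j)$, $E_j:=E(z_j,s_j)$, $c_0:=0$, and $c_j:=\theta_j$ for $j\ge1$. The constants in $O(\cdot)$ below depend only on $L$ and $T$.

The point $z_{j+1}$ is within $K\tau^2$ of $Y(s_{j+1},z)$, so the minimal value in (8) is $O(\tau^2)$. Also $E_{j+1}-E_j=O(\tau)$. Hence
$$z_{j+1}-z_j=\tau F_j(0)+\tau E_{j+1}c_{j+1}+O(\tau^2).$$
Since $F$ is affine in $u$, (7) gives
$$w_{j+1}-w_j=\tau F(w_j,s_j,\bar u_j,c_j)+O(\tau^2+\tau\varepsilon).$$
For $\zeta_j:=z_j-w_j-\tau E_jc_j$, we obtain $\zeta_0=0$ and
$$\zeta_{j+1}-\zeta_j=\tau\big(F(z_j,s_j,\bar u_j,c_j)-F(w_j,s_j,\bar u_j,c_j)\big)+O(\tau^2+\tau\varepsilon).$$
Thus $\|\zeta_{j+1}\|\le(1+L\tau)\|\zeta_j\|+K\tau(\tau+\varepsilon)$, and therefore $\|z_j-w_j\|\le K(\tau+\varepsilon)$ for all $j$. On $[s_j,s_{j+1}]$, the signals $x$ and $w$ stay within $K\tau$ of $z_j$ and $w_j$, respectively. So $\|x-w\|_\infty\le K(\tau+\varepsilon)$, and (1) completes the proof. ∎

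**Remark 2.** Two solutions of (2) from the same point differ by at most $2LT$. If some solution with $\rho\ge r$ starts at each point of $X_0$, then Lemma 1 with $q=1$ and $v^\theta=0$ gives a concave CBF of level $r-K$.

The next lemma is the main step. We give every agent quantized measurements, so that its input can jump only when $\theta$ crosses a quantization threshold. We place these thresholds in general position, so that at most $d$ agents are near one at any $\theta$. The disturbance then overwrites the inputs of these agents and removes the jumps. Replacing their inputs by zero would use up a part of order $d\mu$ of the disturbance bound. Replacing them by inputs that oppose $c^\theta$ uses only a part of order $(d\mu)^2$.

**Lemma 2.** Let Assumption 1 hold and suppose that $\varepsilon:=4d^2\mu^2\le1$. For each communication-free controller $\sigma$ and each $\delta>0$, there is a plan whose $\varepsilon$-references with $\theta_0\in X_0$ are all $\delta$-trajectories of $\sigma$.

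*Proof.* Choose $\eta>0$ with $d\eta R_U^2\le\varepsilon$ and define
$$\nu_i(\theta,w,t):=P_i\big(-g_i(w,t)^Tc^\theta(t)\big).$$
This function is Lipschitz in $(\theta,w)$, uniformly in $t$. By (6),
$$c^\theta(t)^Tg_i(w,t)(\nu_i-u_i)\le\frac{\varepsilon}{2d}\quad\text{for all }u_i\in U_i. \tag{9}$$

Take a grid $0=t_0<\dots<t_N=T$ with steps at most $\delta/(2L)$, and let $\delta':=\delta/(2\sqrt n)$. On $[t_k,t_{k+1})$, the measurement $y_i^\theta$ will be $w^\theta(t_k)$ rounded down in each coordinate to the lattice $o_{i,k}+\delta'\mathbb Z^n$. The last value is kept at $t=T$. The offsets $o_{i,k}\in\mathbb R^n$ do not depend on $\theta$ and are chosen below. For any offsets,
$$\|y_i^\theta-w^\theta\|_\infty\le\delta. \tag{10}$$

Let $Z_i^k$ be the set of $\theta\in\Theta$ such that, for some $k'\le k$, a coordinate of $w^\theta(t_{k'})-o_{i,k'}$ lies in $\delta'\mathbb Z$. Put $Z_i^{-1}:=\emptyset$. We say that subsets $Z_1,\dots,Z_M$ of $\Theta$ are in *general position* if the intersections $Z_S:=\bigcap_{i\in S}Z_i$, with $Z_\emptyset:=\Theta$, satisfy
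$$\mathcal H^{d-|S|}(Z_S)<\infty\ \text{ for }|S|\le d,\qquad Z_S=\emptyset\ \text{ for }|S|=d+1. \tag{11}$$

We proceed by induction on $k$. Suppose that $v^\theta$ has been defined on $[0,t_k)$, that it is a Lipschitz function of $\theta$ with values in $L^\infty$, and that the sets $Z_i^{k-1}$ are in general position. This is true for $k=0$. By Grönwall's inequality, $w^\theta$ on $[0,t_k]$ is Lipschitz in $\theta$.

**Step 1) Choice of the offsets.** We choose the entries of $o_{1,k},\dots,o_{M,k}$ one at a time. Choosing an entry $o$ for agent $i$ adds the set $\psi^{-1}(o+\delta'\mathbb Z)$ to $Z_i$, where $\psi(\theta)$ is the corresponding coordinate of $w^\theta(t_k)$. Only intersections with $i\in S$ change, and such a $Z_S$ gains the sets
$$Z_{S\setminus\{i\}}\cap\psi^{-1}(o+\delta'l),\qquad l\in\mathbb Z.$$
Only finitely many of these are nonempty, because $\psi$ is bounded.

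If $|S|\le d$, then (11) and (F1) show that, for almost all $o$, they all have finite $\mathcal H^{d-|S|}$ measure. If $|S|=d+1$, then $Z_{S\setminus\{i\}}$ is finite, so they are all empty for almost all $o$. There are finitely many sets $S$, and hence some $o$ preserves (11). After all entries have been chosen, the sets $Z_i^k$ are in general position.

**Step 2) Removal of the jumps.** The sets $Z_i^k$ are compact, and no $d+1$ of them have a common point. Hence there is $\gamma_k>0$ such that each $\theta$ is at distance less than $\gamma_k$ from at most $d$ of them. With $\operatorname{dist}(\theta,\emptyset):=\infty$, let
$$\lambda_{i,k}(\theta):=\min\big(1,\operatorname{dist}(\theta,Z_i^k)/\gamma_k\big).$$
The width $\gamma_k$ is chosen anew at each step and applies to all earlier thresholds as well. Thus, for each $k$ and $\theta$, at most $d$ of the numbers $\lambda_{i,k}(\theta)$ differ from one.

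By causality, $u_i^\theta:=\sigma_i(y_i^\theta)$ is now determined on $[t_k,t_{k+1})$. On this interval, define $v^\theta$ and $w^\theta$ together by (7) and
$$v_i^\theta(t):=\lambda_{i,k}(\theta)\,u_i^\theta(t)+(1-\lambda_{i,k}(\theta))\,\nu_i(\theta,w^\theta(t),t)\in U_i. \tag{12}$$

We claim that $\theta\mapsto\lambda_{i,k}(\theta)u_i^\theta$ is Lipschitz with values in $L^\infty$. Consider the segment between $\theta$ and $\theta'$ in the convex set $\Theta$. If it avoids $Z_i^k$, the measurement history of agent $i$ on $[0,t_{k+1})$ is constant along it, so $u_i^\theta=u_i^{\theta'}$. If it meets $Z_i^k$, both $\lambda_{i,k}(\theta)$ and $\lambda_{i,k}(\theta')$ are at most $\|\theta-\theta'\|/\gamma_k$. In both cases, the two products differ by at most $2R_U\|\theta-\theta'\|/\gamma_k$.

After substitution of (12), the right-hand side of (7) is therefore measurable in $t$ and Lipschitz in $(w,\theta)$. The solution exists, is unique, and is Lipschitz in $\theta$. Then $v^\theta$ is Lipschitz in $\theta$ too, which completes the induction.

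**Step 3) The map $\theta\mapsto v^\theta$ is a plan.** Fix $j$ and use induction over the $k$ with $t_k<s_{j+1}$. Suppose that $w^\theta$ on $[0,t_k]$ depends only on $\theta_0,\dots,\theta_j$. Then so do $u_i^\theta$ on $[t_k,t_{k+1})$ and membership in $Z_i^k$. Since $\Theta$ is a product, so does the distance to $Z_i^k$. The same holds for $c^\theta(t)$ when $t<s_{j+1}$. By (7) and (12), it then holds for $v^\theta$ and $w^\theta$ up to time $\min(t_{k+1},s_{j+1})$.

**Step 4) The references are closed-loop trajectories.** By (12), $w^\theta$ solves (2) with the inputs $u_i^\theta=\sigma_i(y_i^\theta)$ and the disturbance
$$c:=(1-\varepsilon)c^\theta+\tilde c,\qquad\tilde c:=\sum_i(1-\lambda_{i,k})\,g_i\,(\nu_i-u_i^\theta).$$
At most $d$ terms of this sum are nonzero. Hence $\|\tilde c\|^2\le(2d\mu)^2=\varepsilon$, and (9) gives $\tilde c^Tc^\theta\le\varepsilon/2$. Therefore
$$\|c\|^2\le(1-\varepsilon)^2+(1-\varepsilon)\varepsilon+\varepsilon=1.$$
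Together with (10), this shows that $w^\theta$ is a $\delta$-trajectory whenever $\theta_0\in X_0$. ∎

**Theorem 2 (Converse theorem).** Let Assumption 1 hold and put $\kappa:=(n+m)\mu$. Suppose that, for some $\delta>0$, all $\delta$-trajectories of some communication-free controller satisfy $\rho(x)\ge r$. Then there is a CBF of level $r-K\kappa^{2/3}$ that is concave in $x$ and has at most $\lceil\kappa^{-2/3}\rceil$ pieces. Consequently,
$$r_{\rm bar}\le r_{\rm dec}\le r_{\rm bar}+K\kappa^{2/3},$$
where $K$ depends only on $L$ and $T$.

*Proof.* For $\kappa>1/64$, use Remark 2. Otherwise let $q:=\lceil\kappa^{-2/3}\rceil\le2\kappa^{-2/3}$. Then $\tau\le T\kappa^{2/3}$. Since $d\le(n+m)q$, we also have $\varepsilon=4d^2\mu^2\le16\kappa^{2/3}\le1$. Lemma 2 gives a plan whose references from $X_0$ have robustness at least $r$, and Lemma 1 gives the CBF. The inequality $r_{\rm bar}\le r_{\rm dec}$ is Theorem 1. ∎

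The loss does not depend on the size of the formula, the memory of the controller, or its sensor accuracy. The resulting law (4) may, however, need more accurate sensors than the controller from which it was built.

### C. Optimality of the Exponent

Theorem 2 balances a loss of order $1/d$, from describing the disturbance by $d$ parameters, against a loss of order $(d\mu)^2$, from overwriting $d$ agents. We now construct tasks for which one of these losses must occur.

**Theorem 3.** Let $M\ge64$ and consider
$$\dot x_1=c_1,\qquad\dot x_2=\frac3M\sum_{i=1}^Mu_i+c_2,\qquad U_i=[-1,1],\quad X_0=\{0\},\quad T=5,$$
so that $n=m=2$, $L=4$, and $\mu=3/M$. There is an STL formula, depending on $M$ and having affine $1$-Lipschitz predicate functions, for which
$$r_{\rm dec}\ge\frac{M^{-2/3}}{120}\qquad\text{and}\qquad r_{\rm bar}\le-\frac{M^{-2/3}}{120}.$$

*Proof.* In this proof, let
$$d:=\lceil M^{2/3}\rceil,\qquad\tau:=\frac1{d+1},\qquad\beta:=\frac{\mu d}8,\qquad\gamma:=\frac{M^{-2/3}}{60}.$$
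Then $\mu d\le1$, so that $d\le M$, and $\gamma\le\min(\tau/4,\beta^2/8)$. For $j=1,\dots,d$, write $\xi_j:=x_1(j\tau)$ and $\zeta_j:=x_2(4+j\tau)$. Define
$$\rho_1:=\max\big(x_1(1),\,1-x_1(2),\,|\zeta_1|,\dots,|\zeta_d|\big),\qquad\rho_2:=\min_{j,\pm}\max\big(\tau/2\mp\xi_j,\ \pm\zeta_j\big).$$
The function $\rho:=\min(\rho_1,\rho_2)-\gamma/2$ is the robustness of a conjunction of disjunctions of formulas $F_{[t,t]}(h\ge0)$ with affine $1$-Lipschitz $h$. This formula is the task.

**Step 1) No CBF has level above $-\gamma/2$.** Suppose that one does, and apply the feedback of Corollary 1. For $\xi\in[-\tau/2,\tau/2]^d$, let $c_2:=0$ and choose $c_1$ so that $x_1$ linearly interpolates $0,\xi_1,\dots,\xi_d,0$ at the times $0,\tau,\dots,1$. Let $c_1:=1$ on $[1,2)$ and $c_1:=0$ afterwards. This disturbance takes values in $B$, and $\zeta$ is a continuous function of $\xi$.

Since $\rho_2>0$, we have $\pm\zeta_j>0$ whenever $\xi_j=\pm\tau/2$. By (F2), $\zeta=0$ for some $\xi$. As $x_1(1)=0$ and $x_1(2)=1$, this gives $\rho_1=0$, a contradiction.

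**Step 2) A communication-free controller.** All inputs are zero on $[0,1)$. Each agent $j\le d$ records the sign $v_j^*$ of its measurement of $\xi_j$. On $[1,2)$, the team tries to identify $v^*\in V:=\{-1,1\}^d$ by testing hypotheses. Fix $\bar D\in(0,\tau/4]$ and an integer $N\ge1$ with
$$2^{d+1}(\bar D+4/N)+4\bar D\le\beta^2/4. \tag{13}$$

Each agent carries out the following computation on its own measured signal $y$, whose coordinates are $y^{(1)}$ and $y^{(2)}$. It keeps a score $D(v)$ for every $v\in V$, initially $\sum_j[-v_jy^{(1)}(j\tau)]_+$. The scores determine the weights
$$\pi(v):=\frac{[1-D(v)/\bar D]_+}{\max\big(\tfrac12,\ \sum_{v'\in V}[1-D(v')/\bar D]_+\big)}.$$
The interval $[1,2)$ is divided into $N$ equal rounds. At the start of a round, consecutive slots $J_v$ of length $\pi(v)/N$ are allotted to the $v\in V$ in a fixed order. During $J_v$, agent $j\le d$ applies $u_j:=v_j^*v_j$. All other inputs on $[1,2)$ are zero.

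Let $y(J)$ denote the increment of $y$ over an interval $J$. At the end of the round, each score $D(v')$ is increased by $\sum_ve(J_v,v')$, where
$$e(J_v,v'):=\Big[\big\|y(J_v)-|J_v|\,\mu\,(0,\ v^Tv')\big\|-|J_v|\Big]_+.$$
This number measures how far the observed motion is from being possible if $v^*=v'$.

At time $2$, the agent computes $\bar v:=\sum_v\pi(v)v$ from the final scores. It forms a reference that is zero on $[2,4]$, equals $\tau\bar v_j/2$ at time $4+j\tau$, is zero at time $5$, and is linear in between. On $[2,5]$, it applies the sign of the difference between this reference and $y^{(2)}$.

**Step 3) The agents nearly agree.** Consider a $\delta$-trajectory $x$. In this step and the next, the constants in $O(\delta)$ may depend on $M$, $N$, and $\bar D$, but not on the trajectory. The weights are Lipschitz functions of the scores, and $x$ is $4$-Lipschitz. By induction on the rounds, the scores, slot endpoints, and vector $\bar v$ of each agent are within $O(\delta)$ of those computed from $x$ itself. From now on, we use the latter values.

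The initial score of $v^*$ is at most $d\delta$. Except on a set of times of measure $O(\delta)$, the total input $\mu\sum_iu_i$ during $J_v$ equals $\mu v^Tv^*$. Thus $D(v^*)=O(\delta)$ throughout. For small $\delta$, the weights therefore always sum to one, and the slots partition $[1,2)$.

We have $|x_2(2)|\le3$, and the reference has slope at most one. Whenever $x_2$ is farther than $O(\delta)$ from the reference, all agents push towards it with total force three. The error then decreases at rate at least two on $[2,4]$, and at least one on $[4,5]$. Hence
$$\zeta_j=\tau\bar v_j/2+O(\delta).$$

**Step 4) Robustness.** Call $v$ *alive* if its final score is less than $\bar D$. Then $v^*$ is alive, and $\bar v$ is a convex combination of alive vectors. If $\pm\xi_j\ge\tau/4$, the initial scores force $v_j=\pm1$ for each alive $v$, so $\bar v_j=\pm1$. Otherwise $\tau/2\mp\xi_j>\tau/4$. It follows that $\rho_2\ge\tau/4-O(\delta)$.

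Suppose first that each alive vector differs from $v^*$ in at most $d/4$ entries. Then $\bar v^Tv^*\ge d/2$, so $|\bar v_j|\ge1/2$ for some $j$, and $\rho_1\ge\tau/4-O(\delta)$.

Suppose instead that an alive vector $v^\circ$ differs from $v^*$ in more than $d/4$ entries. Consider any slot $J=J_v$. Some $v'\in\{v^*,v^\circ\}$ differs from $v$ in at least $d/8$ entries, so $\mu v^T(v-v')\ge2\beta$. Therefore some $v''\in\{v,v'\}$ satisfies
$$\big|x_2(J)-|J|\mu v^Tv''\big|\ge\beta|J|.$$
The Cauchy–Schwarz inequality and the definition of $e$ give
$$\sqrt{1-\beta^2}\,x_1(J)+\beta^2|J|\le|J|+e(J,v'').$$
Since $\beta\le1/8$, it follows that
$$x_1(J)\le\sqrt{1-\beta^2}\,|J|+2\big(e(J,v)+e(J,v^*)+e(J,v^\circ)\big).$$

We sum this inequality over all slots of all rounds. The terms $e(J,v^*)$ and $e(J,v^\circ)$ add up to less than $2\bar D$, because both vectors are alive. For fixed $v$, the slot $J_v$ is nonempty only in rounds that start with $D(v)<\bar D$. The terms $e(J_v,v)$ from all but the last of these rounds add up to less than $\bar D$, and the last term is at most $4/N$. By (13),
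$$x_1(2)-x_1(1)\le1-\beta^2/2+\beta^2/4.$$
Hence $\rho_1\ge\beta^2/8$ in this case.

In both cases $\rho\ge\gamma/2-O(\delta)$. Letting $\delta\to0$ gives $r_{\rm dec}\ge\gamma/2$. ∎

### D. Randomized Controllers

Private coins overcome the impossibility of agreement in distributed computing [22], although strong adversaries can force exponentially many rounds [23]. Here the corresponding cost appears in the sensor accuracy.

A *randomized controller* has inputs $u_i=\sigma_i(y_i,\omega_i)$ with independent seeds $\omega_1,\dots,\omega_M$. Each $\sigma_i$ is causal for every seed and, for fixed $y_i$, jointly measurable in the seed and time. Shared randomness is excluded.

An *environment of accuracy $\delta$* selects $x(0)\in X_0$ and a finite time grid. At each grid point, it fixes the disturbance and constant measurements, taken from a finite set, up to the next grid point. It may use its own randomness and the inputs applied so far, but has no other access to the seeds. It must always keep $\|c\|\le1$ and $\|y_i-x\|\le\delta$.

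Let $r_{\rm ran}(\delta)$ be the supremum of all $r$ for which some randomized controller achieves $\mathbb P(\rho(x)\ge r)\ge1/2$ against each such environment. This function is nonincreasing in $\delta$.

**Theorem 4.** Let Assumption 1 hold and let $M\mu\le L$. For $0<\delta\le1/2$,
$$r_{\rm ran}(\delta)\le r_{\rm bar}+K\Big(\delta+\sqrt{\frac{\ln(1/\delta)}M}\Big).$$

*Proof.* Let $\sigma$ achieve $r$. Take the grid $t_k:=k\Delta$ with $\Delta:=T/N$, where $N\le K/\delta$ is fixed below. Let
$$\varepsilon:=\mu\sqrt{8M\ln(5N)}\le K\sqrt{\ln(1/\delta)/M}.$$
If $\varepsilon>1$, the claim follows from Remark 2. Assume therefore that $\varepsilon\le1$, and fix any $q$.

**Step 1) The averaged plan.** Define $v^\theta$ and its $\varepsilon$-reference $w^\theta$ recursively as follows. On $[t_k,t_{k+1})$, obtain $y_i^\theta$ by rounding each coordinate of $w^\theta(t_k)$ randomly, without bias, to an adjacent multiple of $\delta/(2\sqrt n)$. All roundings are independent of each other and of the seeds. Put
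$$u_i^\theta:=\sigma_i(y_i^\theta,\omega_i),\qquad v_i^\theta(t):=\mathbb E\,u_i^\theta(t)\in U_i.$$
On $[t_k,t_{k+1})$, the input $v_i^\theta$ is a convex combination of finitely many fixed inputs. Its coefficients are continuous functions of $w^\theta(t_0),\dots,w^\theta(t_k)$. By induction on $k$, $\theta\mapsto v^\theta$ is a plan.

**Step 2) Concentration.** Fix $\theta$ with $\theta_0\in X_0$ and write $w:=w^\theta$. Let $G(t):=\sum_ig_i(w(t),t)(u_i^\theta(t)-v_i^\theta(t))$. Let $G_k$ be its mean over $[t_k,t_{k+1})$, and put $G_{-1}:=0$. Each $G_k$ with $k\ge0$ is a sum of $M$ independent centered vectors of norm at most $2\mu$. By (F3) and a union bound, the event $\mathcal A$ that $\|G_k\|\le\varepsilon$ for all $k$ has probability at least $3/5$.

**Step 3) The environment.** Start at $\theta_0$. As long as $\|G_l\|\le\varepsilon$ for all $l<k$, supply on $[t_k,t_{k+1})$ the measurements $y_i^\theta$ and the disturbance $c:=(1-\varepsilon)c^\theta-G_{k-1}\in B$. After the first violation, supply $c:=0$ and rounded samples of the true state. These choices use only past inputs.

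Before this switch, and with $k(s):=\lfloor s/\Delta\rfloor$,
$$x(t)-w(t)=\int_0^t\big(F(x,s,u^\theta,c)-F(w,s,u^\theta,c)\big)ds+\int_0^tE(w,s)\big(G(s)-G_{k(s)-1}\big)ds.$$
We have $\|G\|\le2L$, and $s\mapsto E(w(s),s)$ is $K$-Lipschitz. Up to an error $K\Delta$, the last integral thus equals
$$\Delta\sum_{l<k(t)}E(w(t_l),t_l)(G_l-G_{l-1}).$$
Summation by parts bounds this expression by $K\Delta$. Grönwall's inequality then gives $\|x(t)-w(t)\|\le K_1\Delta$, where $K_1$ depends only on $L$ and $T$. Choose $N:=\lceil2T(K_1+L)/\delta\rceil$. All measurements are then within $(K_1+L)\Delta+\delta/2\le\delta$ of $x$, so the environment has accuracy $\delta$.

The events $\mathcal A$ and $\{\rho(x)\ge r\}$ intersect, because their probabilities add up to more than one. On $\mathcal A$, the environment never switches and $\|x-w\|_\infty\le\delta$. Since $w$ is deterministic, (1) gives $\rho(w)\ge r-L\delta$. This holds for each $\theta$ with $\theta_0\in X_0$. Lemma 1 gives $r_{\rm bar}\ge r-L\delta-K(T/q+\varepsilon)$, and we let $q\to\infty$. ∎

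## IV. Example

The bounds above can exclude tasks that are easy for a central controller, even in the fragment of [5]. Consider
$$\dot x=\frac8M\sum_{i=1}^Mu_i+c,\qquad|u_i|\le1,\quad|c|\le1,\quad X_0=[-6,6],$$
$$\phi:=F_{[0,3]}(x\ge6.5)\wedge F_{[0,3]}(x\le-6.5).$$
A central controller can guarantee speed seven. It moves to the nearer of the points $\pm7$ and then reverses, which gives robustness arbitrarily close to $1/2$ as its sensor error tends to zero.

**Barrier functions.** We claim that $r_{\rm bar}\le-1/2$. Otherwise, Corollary 1 with $c=0$ gives trajectories that depend continuously on $x(0)$, have length at most $24$, and visit both $A$ and $-A$ for some fixed $A>6$. Let $X^\pm$ be the set of initial states whose trajectory visits $\pm A$ and later $\mp A$. These two sets are closed and cover $X_0$. They are disjoint since $4A>24$. Since $6+3A>24$, we have $-6\notin X^+$ and $6\notin X^-$, so both are nonempty. This contradicts the connectedness of $X_0$.

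**Large teams.** By Theorem 2, no deterministic communication-free controller enforces $\phi$ when $M$ is large, at any positive sensor error. By Theorem 4 and monotonicity, there is $\kappa_0>0$ such that $r_{\rm ran}(\delta)<0$ for all large $M$ and all $\delta\ge e^{-\kappa_0M}$.

**Exponentially accurate sensors.** For $\delta:=2^{-M}/200$, the idea of Ben-Or [22] applies. Each agent holds a sign, initially that of $y_i(0)$. The interval $[0,0.01)$ is divided into $2^M$ rounds of length $2\delta$. In each round, the agent applies its sign as input and estimates the mean velocity from its measurements, with error at most one. It adopts the sign of the estimate if the modulus is at least five, and otherwise tosses a fair coin.

Once all signs are equal, they remain unchanged. Two estimates differ by at most two, so no round forces opposite signs. Each round therefore ends in agreement with conditional probability at least $2^{-M}$. With probability at least $1-1/e$, all agents finish with the same sign $s$.

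If $|x(0)|>\delta$, then $s=\operatorname{sign}x(0)$. Since $|\dot x|\le9$, we have $-0.1\le sx(0.01)\le6.1$ in every case. The agents now apply $\operatorname{sign}(7s-y_i)$ until time one, and $-s$ afterwards. This gives $6.8\le sx(1)\le7+\delta$ and $sx(3)\le-7+\delta$, so $r_{\rm ran}(\delta)\ge0.3$. For this task and large $M$, a randomized team thus needs $\ln(1/\delta)$ to be of order $M$, and this order suffices.

## V. Conclusion

We proved a converse theorem for load sharing under bounded-horizon STL tasks. When $M$ agents of authority $O(1/M)$ drive a shared plant of fixed dimension under Assumption 1, barrier functions with finitely many state samples match every deterministic communication-free controller up to $O(M^{-2/3})$. This order is attained in the worst case over plants and tasks. Private randomization can give a nonvanishing advantage only with exponentially accurate sensors. Efficient computation of such barrier functions and converse results for agents with separate states remain open.

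## References

[1] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *Proc. FORMATS/FTRTFT*, 2004, pp. 152–166.

[2] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," in *Proc. FORMATS*, 2010, pp. 92–106.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[4] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 96–101, 2019.

[5] L. Lindemann and D. V. Dimarogonas, "Decentralized control barrier functions for coupled multi-agent systems under signal temporal logic tasks," in *Proc. European Control Conf.*, 2019.

[6] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, no. 3, pp. 661–674, 2017.

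[7] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "Decentralized control of multi-agent systems under acyclic spatio-temporal task dependencies," arXiv:2409.05106, 2024.

[8] C. K. Sah and J. Keshavan, "Exact feasibility certification and optimal responsibility allocation for multi-robot CBF safety filters," arXiv:2609.14935, 2026.

[9] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[10] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Anal.*, vol. 37, pp. 813–840, 1999.

[11] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[12] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conf.*, 2006.

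[13] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3369–3395, 2006.

[14] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, no. 2, pp. 374–382, 1985.

[15] N. Santoro and P. Widmayer, "Time is not a healer," in *Proc. STACS*, 1989, pp. 304–313.

[16] M. Herlihy and N. Shavit, "The topological structure of asynchronous computability," *J. ACM*, vol. 46, no. 6, pp. 858–923, 1999.

[17] Z. Wang and M. Schwager, "Force-amplifying N-robot transport system (Force-ANTS) for cooperative planar manipulation without communication," *Int. J. Robot. Res.*, vol. 35, no. 13, pp. 1564–1586, 2016.

[18] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

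[19] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, no. 6, pp. 545–550, 1997.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.

[21] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[22] M. Ben-Or, "Another advantage of free choice: Completely asynchronous agreement protocols," in *Proc. PODC*, 1983, pp. 27–30.

[23] A. Lewko and M. Lewko, "On the complexity of asynchronous agreement against powerful adversaries," in *Proc. PODC*, 2013.
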